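\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ob}{\overline{\beta}}
\newcommand{\oQ}{\overline{Q}}
\begin{document}

\title{Decentralised Deposit Pricing and Social Compliance: The Worst-Case Threshold for Global Convergence is One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much social influence can be tolerated by the dynamic deposit pricing scheme of Ferraro, King and Shorten, in which each activity in a network adjusts its deposit using its own compliance error. We measure influence by the Lipschitz constant $\Gamma$, in the maximum norm, of the agents' response to the compliance that they observe. No lower bound on their sensitivity to price is assumed. The first part shows that for $\Gamma<1/2$ every such pricing law gives global convergence on every network, and that no choice of laws improves this constant. For each $\gamma>1/2$ there is a (large) network size for which, given any laws, window and lags, we construct smooth, purely imitative responses with $\Gamma\le\gamma$. These satisfy the published local stability condition, yet compliance oscillates forever from an open set of initial conditions. The second part shows how additional information moves the threshold. In particular, for any given bound $\Gamma\le\rho<1$, broadcasting one number restores global convergence. For $\Gamma>1$ no rule of finite gain can guarantee even local stability.
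\end{abstract}

\section{Introductory remarks}

A distributed ledger without fees makes it practical to ask for a deposit whenever somebody uses a shared resource, and to return it when the rules have been followed. Ferraro, King and Shorten \cite{FKS} proposed that the deposit be set by feedback. Each activity, for example a road junction, raises its deposit when compliance is below target and lowers it otherwise. The activities interact because people are influenced by what they have seen elsewhere. The analysis in \cite{FKS} shows that the target is locally stable when this influence is weak compared with the gain of the pricing loop.

The designer of such a scheme does not know how people respond, and cannot arrange for a city to start near its target. Our interest is therefore in the following question. \emph{How much social influence can the scheme withstand, if it must work for all responses and from all initial conditions?} Linearisation suggests that the answer is one. We show that it is one half, however the pricing laws are designed.

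\subsection{Motivational example: a junction that doubles a disturbance}

Consider a junction where the deposit can shift compliance by at most $a$ in either direction. Suppose that bad behaviour elsewhere pulls compliance down by slightly more than $a$. The controller sees a small deficit, and slowly drives the deposit to a very high level. Now let the outside pull reverse. The two effects add, and the error is close to $2a$ until the deposit has come down again. This is integrator windup, and it has doubled the disturbance. If other junctions copy a fraction $\Gamma$ of the error, one may suspect trouble when $2\Gamma>1$.

The difficulty is to close the loop. The pull must be a fixed function of observed compliance, with slope barely above one half. Whenever it differs by $2a$ between two moments, some compliance level must differ by almost $4a$ between those moments. Yet the mechanism above keeps each junction near its target for most of the time. Our construction meets both requirements with a hierarchy of short pulses, each of which makes room for a taller and slower one.

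\subsection{Related work}

The model and its local analysis are due to \cite{FKS}. The later paper \cite{FZKS} treats personalised deposits for stochastic agents, whose responses are coupled through a common price and not through imitation.

The pricing law is a decentralised integral controller. Sufficient conditions for integral control of stable nonlinear plants are given in \cite{DL} (strong monotonicity of the steady state map), in \cite{SP} (contraction of the slow dynamics), and for decentralised loops in \cite{SBL}. Recent results for linear plants are in \cite{CSP}. We are not aware of an earlier sharp threshold for the class considered here.

The closest converse results are those on the necessity of the small gain condition for bounded signals \cite{DO,KP}. There the destabilising perturbation may be a time-varying operator with memory, constrained only by its peak gain. Here it must be a fixed, smooth, increasing function whose \emph{slope} is bounded everywhere, and the window and lags are prescribed. Our example is also in the tradition of Scarf's examples of unstable price adjustment \cite{Scarf}, and of examples in which stable linearisations coexist with solutions that do not converge \cite{Cima,Sabau}.

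We borrow several tools: cycles of switching states as in Glass networks \cite{GP}, McShane's extension formula \cite{McShane}, the contraction of repeated averaging \cite{Hajnal}, and frequency sweeping for delay systems \cite{CL}. Inequality (\ref{moment}) below is a crude pointwise version of known bounds for centred moments \cite{Mori}.

The contributions of the paper are as follows.
\begin{itemize}
\item Our main result, Theorem \ref{thm:main}: above influence $1/2$, any decentralised pricing laws fail for suitable responses on a large enough network. It matches a short small gain argument below $1/2$ (Theorem \ref{thm:half}).
\item Conditions under which linear laws tolerate more influence (Theorem \ref{thm:lin}). They show that the size of the example must diverge at the threshold.
\item A law that uses one broadcast number and tolerates any prescribed influence below $1$, and an example showing that rules of finite gain cannot pass $1$ (Theorem \ref{thm:cast} and Proposition \ref{prop:one}).
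\item The exact lag-independent form of the local condition for the ring in \cite{FKS} (Propositions \ref{prop:loc} and \ref{prop:ring}).
\end{itemize}

\subsection{Organization}

Section \ref{sec:model} describes the model and its local behaviour. Section \ref{sec:main} establishes the threshold. Section \ref{sec:beyond} discusses pricing beyond it, and Section \ref{sec:end} lists some open questions.

\section{Discussion of the basic model}\label{sec:model}

\subsection{The network model}

There are $n$ activities. Activity $i$ has compliance level $Q_i(t)\in[0,1]$, cost (or price) $C_i(t)\in\R$, and target $Q_i^*\in(0,1)$. Given a window $w>0$ and lags $\tau_{j\to i}\ge0$, the equations of \cite{FKS} are
\begin{align}
\oQ_i(t)&=\frac1w\int_{t-w}^tQ_i(s)\,ds,\nonumber\\
Q_i(t)&=f_i\big(\oQ_1(t-\tau_{1\to i}),\dots,\oQ_n(t-\tau_{n\to i}),C_i(t)\big),\label{Q}\\
C_i'(t)&=g_i\big(Q_i^*-Q_i(t)\big).\label{C}
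\end{align}
A \emph{response} is a $C^1$ function $f_i:[0,1]^n\times\R\to[0,1]$ with $\partial f_i/\partial C_i>0$. A \emph{pricing law} is a $C^1$ function $g_i$ with $g_i'(0)>0$ and $xg_i(x)>0$ for $x\ne0$. Continuity of the derivatives and the global sign condition on $g_i$ are mild additions to the assumptions of \cite{FKS}. The targets are always taken to be feasible, meaning that $f_i(Q^*,C_i^*)=Q_i^*$ for some $C_i^*\ge0$. The \emph{social influence} is
\[
\Gamma=\max_i\ \sup\ \sum_{j=1}^n\Big|\frac{\partial f_i}{\partial\oQ_j}\Big|,
\]
where the supremum is over all arguments of $f_i$. Throughout, $\|\cdot\|$ is the maximum norm and $x_+=\max(x,0)$.

Let $\tau_{\max}$ be the largest lag and $\sigma=w+\tau_{\max}$. An initial condition consists of $C(0)$ and a measurable history of $Q$ on $[-\sigma,0)$, and we use the supremum norm on these data. Written in terms of $C$ and the running integrals of $Q$, the system is a delay differential equation with bounded, locally Lipschitz right side. It therefore has a unique solution for all $t\ge0$. We say that there is \emph{global convergence} if every solution tends to the static solution $(Q^*,C^*)$.

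Write $\alpha_i=C_i-C_i^*$, $\beta_i=Q_i-Q_i^*$ and $\ob_i=\oQ_i-Q_i^*$. The function $\phi_i(\alpha)=f_i(Q^*,C_i^*+\alpha)-Q_i^*$ is strictly increasing and vanishes at $0$. The error splits into a price term and a social term:
\begin{equation}\label{split}
\beta_i(t)=\phi_i(\alpha_i(t))+d_i(t),\qquad |d_i(t)|\le\Gamma\max_j|\ob_j(t-\tau_{j\to i})|.
\end{equation}

\subsection{Local stability analysis}

Let $D_{ij}=\partial f_i/\partial\oQ_j$ and $\delta_i=g_i'(0)\,\partial f_i/\partial C_i$, evaluated at the static solution, and let $\delta=\min_i\delta_i$. As computed in \cite{FKS}, the spectrum of the linearised system consists of those $z$ for which
\begin{equation}\label{spec}
(z+\delta_i)\beta_i=\frac{1-e^{-wz}}{w}\sum_jD_{ij}e^{-z\tau_{j\to i}}\beta_j,\qquad i=1,\dots,n,
\end{equation}
has a nonzero solution. Local stability means that the spectrum lies in the open left half plane. The sufficient condition of \cite{FKS} is that, for $\operatorname{Re}z\ge0$, the matrix with entries $(z+\delta_i)^{-1}D_{ij}e^{-z\tau_{j\to i}}$ has spectral radius below $w/2$. It holds in particular when
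\begin{equation}\label{old}
\Gamma<w\delta/2.
\end{equation}
Define
\[
\Lambda=\min_{0<s<\pi}\frac{\sqrt{s^2+(w\delta/2)^2}}{\sin s}>\max(1,w\delta/2).
\]

\begin{prop}\label{prop:loc}
If $\max_i\sum_j|D_{ij}|<\Lambda$, the static solution is locally stable. In particular, when $\Gamma\le1$ every feasible target is locally stable under all pricing laws.
\end{prop}

\begin{proof}
Let $\chi(z)=(1-e^{-wz})/(w(z+\delta))$. Substituting $z=2\mathrm{i}s/w$ shows that the maximum of $|\chi|$ on the imaginary axis is $1/\Lambda$. By the maximum principle the same bound holds for $\operatorname{Re}z\ge0$. For such $z$, equation (\ref{spec}) at an index maximising $|\beta_i|$ would give $1\le|\chi(z)|\sum_j|D_{ij}|<1$.
\end{proof}

\subsection{Special case: a ring network}

The ring in \cite{FKS} has $D_{ij}=D>0$ for the two nearest neighbours and $D_{ij}=0$ otherwise, with common lag $\tau$ and $\delta_i=\delta$. The condition given there is $D<w\delta/4$. Proposition \ref{prop:loc} improves it to $D<\Lambda/2$, and this constant is exact.

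\begin{prop}\label{prop:ring}
If $D>\Lambda/2$, the ring is locally unstable for some lag $\tau$.
\end{prop}

\begin{proof}
A constant vector solves (\ref{spec}) if $2D\chi(z)e^{-z\tau}=1$. Choose $y>0$ with $2D|\chi(\mathrm{i}y)|>1$, and let $z=x+\mathrm{i}y$ with $x\ge0$. The numerator and denominator of $\chi(z)$ have positive real part, so $\arg\chi(z)\in(-\pi,\pi)$ is continuous in $x$. Put $\tau=(2\pi+\arg\chi(z))/y$. Then $2D\chi(z)e^{-z\tau}$ is real and positive, exceeds $1$ at $x=0$, and tends to $0$ as $x\to\infty$. It equals $1$ for some $x>0$.
\end{proof}

\section{The mathematics of the threshold}\label{sec:main}

\subsection{Convergence below one half}

\begin{lemma}\label{lem:track}
Every solution satisfies $\limsup|\phi_i(\alpha_i(t))|\le\limsup|d_i(t)|$. In particular, if $\ob(t)\to0$ then the solution tends to the static solution.
\end{lemma}

\begin{proof}
Suppose that $|d_i|\le\zeta$ from some time on, and let $\zeta'>\zeta$. From that time on, $\phi_i(\alpha_i)\ge\zeta'$ implies $\beta_i\in[\zeta'-\zeta,1]$, so that $\alpha_i'$ is below a fixed negative constant. Hence $\alpha_i$ leaves the set $\{\phi_i\ge\zeta'\}\subset(0,\infty)$ in finite time and cannot return. The set $\{\phi_i\le-\zeta'\}$ is treated in the same way. The last statement follows from (\ref{split}).
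\end{proof}

\begin{theorem}\label{thm:half}
If $\Gamma<1/2$, there is global convergence for all pricing laws, windows and lags.
\end{theorem}

\begin{proof}
Let $\mu=\limsup\|\beta(t)\|$. By (\ref{split}) and Lemma \ref{lem:track}, $\mu\le2\Gamma\mu$. So $\mu=0$, and the last statement of the lemma applies.
\end{proof}

\subsection{Oscillation above one half}

\begin{theorem}\label{thm:main}
For every $\gamma\in(1/2,1)$ there is an integer $n$, with $\log n=O(\log^2(1/(\gamma-1/2)))$, that has the following property. Fix any window, lags, targets and pricing laws $g_1,\dots,g_n$, and any $B\ge0$. Let $A>0$ be such that, for each $i$ and some $\kappa_i>0$,
\begin{equation}\label{amp}
[Q_i^*-2A,Q_i^*+2A]\subset[0,1],\qquad \kappa_i\le g_i'\le2\kappa_i\ \text{ on }[-2A,2A].
\end{equation}
Then there are smooth responses $f_1,\dots,f_n$ for which the targets are feasible and the following hold.
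\begin{itemize}
\item[(i)] $\Gamma\le\gamma$, and $\partial f_i/\partial\oQ_j\ge0$ everywhere for all $i,j$.
\item[(ii)] The local stability condition (\ref{old}) is satisfied.
\item[(iii)] For a nonempty open set of initial conditions, the prices stay positive and bounded, and for every $i$
\[
\limsup_{t\to\infty}\oQ_i(t)\ge Q_i^*+0.9A,\qquad\liminf_{t\to\infty}\oQ_i(t)\le Q_i^*-0.9A.
\]
\end{itemize}
Statement (iii) remains true if $C_i(t)$ in (\ref{Q}) is replaced by $C_i(t)+o_i(t)$, for any measurable offsets with $|o_i|\le B$.
\end{theorem}

\emph{Remark:} Condition (\ref{amp}) holds for all small $A$. For linear laws only its first part is a restriction, so the amplitude does not shrink with the gain. The responses are chosen after the laws, as is appropriate when the designer does not know them. The offsets cover a proportional term in the controller, and indeed any correction to the price with a bound fixed in advance, even one computed from the whole network.

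The proof occupies the next three subsections. We design a periodic sequence of compliance vectors, show that responses of slope $\gamma$ can produce it, and then show that the prices run through it in the correct order.

\subsection{The pattern}

Let $K$ be the least integer for which $\theta=2^{-K}$ satisfies $4\theta\le\gamma-1/2$. Put $\eps=\theta/8$, and let $h_b=1-2^{-b}$ for $0\le b\le K$. Thus
\[
h_0=0,\qquad h_{b+1}=(1+h_b)/2,\qquad h_K=1-\theta.
\]
We build a finite sequence $r_0,\dots,r_{n-1}$, which also defines $n$. Begin with $r_0=0$ and append blocks as follows. Here $N_b$ is the total number of terms after block $b$, and $N_0=1$.
\begin{itemize}
\item[1)] For $b=1,\dots,K$, let $W_b=2N_{b-1}$. \emph{Pulse $b$} runs through the values $\theta,2\theta,\dots,h_b,\dots,2\theta,\theta$. Each is repeated $W_b$ times, except that $h_b$ is repeated $W_b+1$ times. Let $L_b$ be the length of the pulse plus one, and let $Z_b=1+64L_b/\eps$. Block $b$ consists of $Z_b$ zeros followed by pulse $b$.
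\item[2)] Let $H=2N_K$. The \emph{ramp} consists of $\theta,2\theta,\dots,1-2\theta$, each repeated $W_K$ times, then $1-\theta$ repeated $H$ times, and then a single $1$. Let $F$ be its length and let $M=2F$.
\item[3)] Blocks $K+1,\dots,M-1$ are copies of block $K$. Block $M$ consists of $Z_K$ zeros followed by the ramp. We set $L_b=L_K$ for $b>K$.
\end{itemize}
The ramp starts at index $k_0=n-F$. Since $N_b=O(\theta^{-2}N_{b-1})$ for $b\le K$ and $n=O(N_K^2/\theta)$, we have $\log n=O(K^2)$.

The numbers $W_b$ and $H$ are even, while $Z_b$ and the lengths of the pulses are odd. So the sequence rises only at even indices and falls only at odd indices:
\begin{equation}\label{parity}
(-1)^k(r_k-r_{k-1})\in\{0,\theta\}.
\end{equation}
In particular $n$ is odd. Also, any $N_K$ consecutive terms include one that is at least $1-\theta$.

We call an integer $i$ a \emph{label} of the activity $i\bmod n$. Subscripts on vectors in $\R^n$, and on $g_i$ and $\kappa_i$, are read modulo $n$. Successive labels of an activity have opposite parity. For $m\in\mathbb Z$, each activity has exactly one label in $(m-n,m]$, and we define $u^m,s^m,q^m\in\R^n$ by
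\[
u_i^m=(-1)^i\big(r_{m-i}-\tfrac12\big),\qquad s_i^m=\tfrac12(-1)^i,\qquad q^m_i=u^m_i+s^m_i\qquad(m-n<i\le m).
\]
These will be the social term, the price term and the compliance error during step $m$, in units of $A$. We call $m-i$ the \emph{age} of label $i$ in step $m$. All three vectors change sign when $m$ is replaced by $m+n$. From (\ref{parity}), $r_0=0$ and $r_{n-1}=1$ we obtain, componentwise,
\begin{equation}\label{order}
0\le(-1)^m(u^m-u^{m-1})\le\theta,\qquad(-1)^m(s^m-s^{m-1})\ge0,\qquad u_m^m=u_m^{m-1}.
\end{equation}

The next lemma is where the constant $1/2$ enters.

\begin{lemma}\label{lem:sep}
For all $m,m'$ and $i$,
\[
u_i^m-u_i^{m'}\le\gamma\Big(\max_l\,(q_l^m-q_l^{m'})-\theta\Big)_+ .
\]
\end{lemma}

\begin{proof}
The claim is trivial if $m\equiv m'\pmod{2n}$. Otherwise we may assume by periodicity that $\{m,m'\}=\{a,a+j\}$ with $1\le j\le n$. The activities whose label changes between $a$ and $a+j$ have new labels $i=a+j-k$ with $0\le k<j$. For these,
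\begin{equation}\label{diff}
q_i^{a+j}-q_i^a=(-1)^i(r_k+r_{n-j+k}),\qquad u_i^{a+j}-u_i^a=(-1)^i(r_k+r_{n-j+k}-1).
\end{equation}
For each remaining activity, $|u_i^{a+j}-u_i^a|=|r_k-r_{k-j}|$ for some $j\le k<n$.

Suppose that $j=1$. By (\ref{order}), the left side of the claim is nonpositive for one ordering of $m,m'$. For the other ordering it is at most $\theta$, while (\ref{diff}) shows that the maximum on the right is at least $1$. Since $\theta\le\gamma(1-\theta)$, the claim holds.

Now let $j\ge2$, and let $b\in\{0,\dots,K\}$ be the largest index with $h_b\le\max_{k<j}r_k$. We show that for both orderings
\begin{equation}\label{two}
\max_l\,(q_l^m-q_l^{m'})\ge1+h_b-2\theta,\qquad\|u^m-u^{m'}\|\le\tfrac12(1+h_b)+\theta.
\end{equation}
This proves the lemma, because $(\gamma-\frac12)(1+h_b)\ge4\theta\ge\theta+3\gamma\theta$.

Let $J$ be the set of integers from $\max(0,j-1-H)$ to $j-1$. For $k\in J$ we have $r_{n-j+k}\ge1-\theta$. Moreover some $k\in J$ has $r_k\ge h_b$. This is clear if $0\in J$. Otherwise $J$ has more than $N_K$ elements, so it contains a $k$ with $r_k\ge1-\theta$. A neighbour $k'\in J$ of this $k$ has $r_{k'}\ge h_b-\theta$. The indices $k$ and $k'$ give opposite signs in (\ref{diff}), which proves the first bound in (\ref{two}).

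The second bound is trivial for $b\ge K-1$, since its right side is then at least $1$. Let $b\le K-2$. Then $r_k<h_{b+1}$ for all $k<j$, so $j<N_{b+1}\le H$. Hence the differences of $u$ in (\ref{diff}) have modulus at most $h_{b+1}$. For the remaining activities, note that the sequence stays in $[0,h_{b+1}]$ up to index $N_{b+1}$. Beyond that index its jumps are at least $W_{b+2}>j$ apart. Therefore $|r_k-r_{k-j}|\le h_{b+1}+\theta$, as required.
\end{proof}

\subsection{The response functions}

\begin{lemma}\label{lem:U}
There is a smooth map $U:\R^n\to[-\frac12,\frac12]^n$ with $U(0)=0$ which is nondecreasing in every variable, is $\gamma$-Lipschitz in the maximum norm, and satisfies $U(y)=u^m$ whenever $\|y-q^m\|\le3\eps$.
\end{lemma}

\begin{proof}
Define
\[
V_i(y)=\min\Big\{\tfrac12,\ \min_m\Big[u_i^m+\gamma\big(\max_l\,(y_l-q_l^m)-4\eps\big)_+\Big]\Big\}.
\]
This function is nondecreasing and $\gamma$-Lipschitz, with values in $[-\frac12,\frac12]$. If $\|y-q^m\|\le4\eps$, the term with index $m$ equals $u_i^m$. Every other term is at least $u_i^m$, by Lemma \ref{lem:sep} and $8\eps=\theta$. So $V(y)=u^m$ there. Convolve $V$ with a smooth probability density supported in $[-\eps,\eps]^n$ to obtain $\widetilde V$, and put $U(y)=(\widetilde V(y)-\widetilde V(-y))/2$. Since $q^{m+n}=-q^m$ and $u^{m+n}=-u^m$, this map has all the stated properties.
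\end{proof}

We now bring in the pricing laws. For each label $i$ let
\[
G_i(x)=-(-1)^i\,g_i\big(-(-1)^iAx\big)/(\kappa_iA).
\]
By (\ref{amp}), $G_i(0)=0$ and $1\le G_i'\le2$ on $[-2,2]$. Define
\[
v_{i,k}=G_i(r_k-\eps)\quad(k_0\le k<n),\qquad R_i=\sum_{k=k_0}^{n-1}v_{i,k}.
\]
These depend only on $i\bmod2n$. The number $v_{i,k}$ will be the speed at which the price unwinds at age $k$. It is nondecreasing in $k$, and
\begin{equation}\label{v}
\tfrac78\theta\le v_{i,k}\le2,\qquad v_{i,n-1}-v_{i,n-2}\ge\theta,\qquad8L_K+2\le H/2\le R_i\le M.
\end{equation}

Fix $\eta\in(0,\eps/8)$, to be taken sufficiently small in terms of $\gamma$. \emph{All constants implied by $O(\eta)$ depend on $\gamma$ alone.} Choose a time scale $T$ so large that $\sigma/T\le\eta$ and $B/(\kappa_iAT)\le\eta/2$ for all $i$. For activity $i$, let $R^+$ and $R^-$ be the values of $R$ at its even and odd labels, and set
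\[
\psi_i(c)=(\tfrac12-\eps)\tanh(\lambda c)+\eps\tanh\big(\lambda(c-R^+)\big)+\eps\tanh\big(\lambda(c+R^-)\big)-\text{const},
\]
with the constant chosen so that $\psi_i(0)=0$. As $\lambda\to\infty$ this function tends to a staircase with levels $-\frac12-\eps$, $-\frac12+\eps$, $\frac12-\eps$ and $\frac12+\eps$. The convergence is uniform outside any neighbourhood of the three jumps. Choose $C_i^*>\kappa_iAT(M+1)+B$. The responses are
\begin{equation}\label{f}
f_i(\oQ,C_i)=Q_i^*+A\,U_i\Big(\frac{\oQ-Q^*}{A}\Big)+A\,\psi_i\Big(\frac{C_i-C_i^*}{\kappa_iAT}\Big).
\end{equation}
For large $\lambda$ they take values within $2A$ of $Q_i^*$, and hence in $[0,1]$. They are smooth, $\partial f_i/\partial C_i>0$, and $f_i(Q^*,C_i^*)=Q_i^*$. Lemma \ref{lem:U} gives (i). Since $\delta_i\ge(\frac12-\eps)\lambda/T$, statement (ii) holds for large $\lambda$. It remains to prove (iii) in the presence of offsets.

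\subsection{Stability of the pattern}

Rescale time by $T$. For each label $i$ put
\[
y_i(t)=\frac{\beta_i(Tt)}{A},\qquad x_i(t)=(-1)^i\frac{\alpha_i(Tt)}{\kappa_iAT}.
\]
We call $x_i$ the \emph{depth} of label $i$, and note that $x_{i+n}=-x_i$. The equations become
\begin{equation}\label{resc}
y_i=u_i+(-1)^iP_i,\qquad u_i(t)=U_i(Y_i(t)),\qquad x_i'=-G_i\big((-1)^iu_i+P_i\big).
\end{equation}
Here $Y_i(t)\in\R^n$ is continuous in $t$, and its $j$th entry is an average of $y_j$ over a subinterval of $[t-\eta,t]$. The quantity $(-1)^iP_i$ is the value of $\psi_i$ in (\ref{f}), whose argument is moved by at most $\eta/2$ by the offset. We fix $\lambda$ large enough that, in addition to the requirements above, $|P_i|\le\frac12+\eps+\eta$ always and
\begin{align}
x_i\ge\eta&\ \Rightarrow\ P_i\ge\tfrac12-\eps-\eta,\label{P1}\\
x_i\le R_i-\eta&\ \Rightarrow\ P_i\le\tfrac12-\eps+\eta,\label{P2}\\
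x_i\ge R_i+\eta&\ \Rightarrow\ P_i\ge\tfrac12+\eps-\eta.\label{P3}
\end{align}
Nothing else about $P_i$ will be used. Note that $|x_i'|\le4$.

We consider all initial conditions for which the history of $y$ is at distance less than $2\eps$ from $q^{-1}$, and
\begin{equation}\label{init}
|x_0(0)|<\eta,\qquad\Big|x_i(0)-\sum_{k=\max(k_0,-i)}^{n-1}v_{i,k}\Big|<\eta\quad(-n<i<0).
\end{equation}
This is a nonempty open set. For convenience we extend the history to $[-\eta,0)$ by the constant $q^{-1}$.

By (\ref{P3}), $x_i'<0$ when $x_i\ge R_i+\eta$. Hence for all labels and all $t\ge0$,
\begin{equation}\label{cap}
x_i(t)\le R_i+\eta .
\end{equation}
By the choice of $C_i^*$, the prices are therefore positive and bounded. Next, if $(-1)^iu_i=-\frac12$ on an interval $[t',t]$, then (\ref{P2}) gives the windup estimate
\begin{equation}\label{wind}
x_i(t)\ge\min\big\{R_i-\eta,\ x_i(t')+\eps(t-t')/2\big\}.
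\end{equation}

We divide time into steps. Put $t_m=m$ for $m\le0$. For $m\ge0$, we say that step $m$ \emph{starts well} if
\[
\|y-q^{m-1}\|\le2\eps\ \text{ on }[t_m-\eta,t_m),\qquad x_m(t_m)\ge-\eta,\qquad x_i(t_m)>\eta\quad(m-n<i<m).
\]
In that case let $t_{m+1}$ be the first later time at which some label $m-n<i<m$ has depth $\eta$, or $t_m+2$ if that is earlier. Step $m$ is the interval $[t_m,t_{m+1}]$. By our choice of initial conditions, step $0$ starts well.

\begin{lemma}\label{lem:step}
Suppose that step $m$ starts well. Throughout the step, $u(t)$ lies componentwise between $u^{m-1}$ and $u^m$. At all times $t\ge t_m+(4/\eps+8)\eta$ in the step, $u(t)=u^m$ and $\|y(t)-q^m\|\le2\eps$.
\end{lemma}

\begin{proof}
By (\ref{order}), the pairs $(u^{m-1},u^m)$, $(s^{m-1},s^m)$ and $(q^{m-1},q^m)$ are all ordered in the same direction. Let $\mathcal B$ be the box with corners $q^{m-1}$ and $q^m$. As long as every $Y_i$ is within $3\eps$ of $\mathcal B$, Lemma \ref{lem:U} and monotonicity place $u$ between $u^{m-1}$ and $u^m$. By (\ref{P1}) and the bound on $|P_i|$, the price term $y-u$ is within $2\eps$ of the box with corners $s^{m-1}$ and $s^m$. So $y$ is within $2\eps$ of $\mathcal B$, and hence so are the averages $Y_i$. As these are continuous and begin within $2\eps$ of $\mathcal B$, they never reach distance $3\eps$. This proves the first claim.

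In particular $(-1)^mu_m=-\frac12$ throughout the step, by (\ref{order}). From time $t_m+4\eta/\eps$ on, (\ref{wind}) gives $x_m\ge\eta$, and thus $\|y-u-s^m\|\le2\eps$. Let $\zeta_l$ be the supremum of $\|u(t)-u^m\|$ over the times $t\ge t_m+4\eta/\eps+l\eta$ in the step, or zero if there are none. Lemma \ref{lem:U} gives $\|U(Y)-u^m\|\le(\|Y-q^m\|-3\eps)_+$, so $\zeta_{l+1}\le(\zeta_l-\eps)_+$. Since $\zeta_0\le\theta=8\eps$, we have $\zeta_8=0$.
\end{proof}

The next lemma shows that the pulses never exhaust the windup, and that each price forgets its past before its ramp begins.

\begin{lemma}\label{lem:rest}
Suppose that steps $0,\dots,m$ start well, and that steps $0,\dots,m-1$ have length at least $1/2$. If $0<m-i<k_0$, then $x_i\ge\eps/8$ throughout step $m$. If $0\le i+k_0\le m$, then $|x_i(t_{i+k_0})-R_i|\le\eta$.
\end{lemma}

\begin{proof}
Call a step \emph{quiet} for label $i$ if its age $k$ is $0$ or satisfies $r_{k-1}=r_k=0$. By Lemma \ref{lem:step}, estimate (\ref{wind}) applies in a quiet step. So a completed quiet step raises the depth by at least $\eps/4$, or leaves it at least $R_i-\eta$. Any other step lowers it by at most $8$. The zeros of block $b$ supply at least $64L_b/\eps$ consecutive quiet steps, for a gain of $16L_b$ in this sense. The pulse of block $b$ causes $L_b$ steps that are not quiet, for a loss of at most $8L_b$.

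Let $i\ge0$. After the step of age $0$ the depth is at least $\eps/4-\eta\ge\eps/8$. Let $X_b$ be the depth when the pulse of block $b$ begins, or the ramp if $b=M$. Then $X_1\ge\min\{R_i-\eta,16L_1\}$ and
\[
X_{b+1}\ge\min\{R_i-\eta,\ X_b-8L_b+16L_{b+1}\}.
\]
Since $L_b$ is nondecreasing, induction gives $X_b\ge\min\{R_i-\eta,\ 8L_b+b\}$ for all blocks reached so far. By (\ref{v}), the depth stays at least $1$ during the steps before the ramp that are not quiet, and $X_M\ge R_i-\eta$.

If $-k_0\le i<0$, the depth starts above $R_i-\eta$ by (\ref{init}). Each pulse lowers it by at most $8L_K$, and the following zeros restore it to at least $R_i-\eta$. In both cases (\ref{cap}) supplies the upper bound.
\end{proof}

\begin{lemma}\label{lem:time}
If $\eta$ is small enough in terms of $\gamma$, then every step $m\ge0$ starts well, has length in $[\frac12,\frac32]$, and ends with $x_{m-n+1}=\eta$.
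\end{lemma}

\begin{proof}
Suppose that the claim holds for the steps before $m$, and that step $m$ starts well.

Consider a label $i$ during one of the steps $0,\dots,m$ in which its age $l$ lies in $[k_0,n-1]$. Its depth is at least $\eta$. After time $O(\eta)$ we have $(-1)^iu_i=r_l-\frac12$ by Lemma \ref{lem:step}, and then $x_i'\le-\theta/2$ by (\ref{P1}). After a further time $4\eta/\theta$, (\ref{cap}) gives $x_i\le R_i-\eta$. For the rest of the step $x_i'=-v_{i,l}+O(\eta)$, by (\ref{P1}) and (\ref{P2}).

Now let label $i$ have age $k\in[k_0,n-1]$ in step $m$. Summing over its ramp, we obtain for $t$ in step $m$
\begin{equation}\label{ramp}
x_i(t)=R_i-\sum_{l=k_0}^{k-1}v_{i,l}(t_{i+l+1}-t_{i+l})-v_{i,k}(t-t_m)+O(\eta).
\end{equation}
The starting value comes from Lemma \ref{lem:rest} if $i+k_0\ge0$. Otherwise it comes from (\ref{init}) and the convention $t_j=j$ for $j\le0$. The same formula holds in the earlier steps. Its error constant uses only that steps have length at most $2$, so it does not depend on $m$.

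Let $\xi_j=t_j-j$. For $0\le j<m$, apply the formula at the end of step $j$ to the label $i=j-n+1$, whose depth is then $\eta$. This gives $\sum_{l=k_0}^{n-1}v_{i,l}(\xi_{i+l+1}-\xi_{i+l})=O(\eta)$. Summing by parts, with $v_{i,k_0-1}=0$, we find
\begin{equation}\label{avg}
\xi_{j+1}=\sum_{l=k_0}^{n-1}\frac{v_{i,l}-v_{i,l-1}}{v_{i,n-1}}\;\xi_{i+l}+O(\eta).
\end{equation}
The sum is a convex combination of $\xi_{j-n+1},\dots,\xi_j$. By (\ref{v}) it puts weight at least $\theta/2$ on $\xi_j$.

Let $\zeta=O(\eta)$ bound the errors in (\ref{avg}). Let $\Omega_j$ be the maximum minus the minimum of $\xi_{j-n+1},\dots,\xi_j$, so that $\Omega_0=0$. Iterating (\ref{avg}) shows that each of $\xi_{j+1},\dots,\xi_{j+n}$ is within $n\zeta$ of a convex combination of these $n$ numbers with weight at least $(\theta/2)^n$ on $\xi_j$. Thus, for indices up to $m$,
\[
\Omega_{j+l}\le\Omega_j+2n\zeta\quad(l\le n),\qquad\Omega_{j+n}\le\big(1-(\theta/2)^n\big)\Omega_j+2n\zeta.
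\]
It follows that $\Omega_m\le4n(2/\theta)^n\zeta=O(\eta)$, uniformly in $m$. So the step lengths in (\ref{ramp}) are $1+O(\eta)$, and
\[
x_i(t)=\sum_{l=k}^{n-1}v_{i,l}-v_{i,k}(t-t_m)+O(\eta).
\]

For the label of age $n-1$ this reads $x_i(t)=v_{i,n-1}(1-(t-t_m))+O(\eta)$. Hence step $m$ has length at most $1+O(\eta)\le\frac32$. Labels with $k_0\le k<n-1$ then have depth at least $v_{i,k}/2-O(\eta)>\eta$ throughout the step. Those with $0<k<k_0$ have depth above $\eta$ by Lemma \ref{lem:rest}. The step must therefore end with $x_{m-n+1}=\eta$, after time $1+O(\eta)\ge\frac12$.

At that moment $x_{m+1}=-\eta$, and $x_m\ge\eps/8>\eta$ by (\ref{wind}). Lemma \ref{lem:step} gives the required history of $y$. Thus step $m+1$ starts well, which completes the induction.
\end{proof}

By Lemmas \ref{lem:step} and \ref{lem:time}, for every label $i\ge0$ we have $(-1)^iy_i\ge1-2\eps>0.9$ during all but an initial time $O(\eta)$ of step $i+n-1$. The rescaled window has length at most $\eta$, so the window average obeys the same bound at the end of that step. Each activity has arbitrarily large labels of both parities, and $t_m\to\infty$. This proves (iii) and completes the proof of Theorem \ref{thm:main}. \qed

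\subsection{Summary of results}

Below influence $1/2$ every decentralised law achieves global convergence. Above $1/2$ no such law can guarantee it for all networks. The failure cannot be detected by linearising at static solutions, because Proposition \ref{prop:loc} shows that every feasible target in the example is locally stable. The oscillation is created by the pricing: with frozen prices, (\ref{Q}) is a contraction and compliance settles down.

\section{Pricing beyond the threshold}\label{sec:beyond}

\subsection{Linear laws with more information about the agents}

The example has three special features. Agents observe many activities, the activities that influence them change with the state, and their sensitivity to price is very small in parts of the range. For linear laws, each of these features is needed in order to approach $1/2$.

\begin{theorem}\label{thm:lin}
Let $g_i(x)=\kappa_ix$ with $\kappa_i>0$. A solution tends to the static solution if any one of the following holds.
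\begin{itemize}
\item[(a)] Each $f_i$ depends on at most $\Delta\ge1$ of the averages, and $\Gamma\le\frac12+\frac1{24\Delta^3}$.
\item[(b)] There is a constant matrix $D^*$ of spectral radius less than $1$ with $|\partial f_i/\partial\oQ_j|\le D^*_{ij}$ everywhere.
\item[(c)] Each $\alpha_i(t)$ stays in an interval on which $\kappa_i\phi_i'\ge\delta_0>0$, and $\Gamma<w\delta_0/(2(1-e^{-w\delta_0}))$.
\end{itemize}
\end{theorem}

\emph{Remark:} By (a), the integer in Theorem \ref{thm:main} must satisfy $n>(24(\gamma-\frac12))^{-1/3}$. By (b), a ring whose two nearest neighbour sensitivities are everywhere bounded by some $D<1/2$ converges globally under linear laws, for all gains and lags.

\begin{proof}
By Lemma \ref{lem:track} it suffices to show that $\ob\to0$. For any even $\nu\ge2$, the relation $\alpha_i'=-\kappa_i\beta_i$ gives
\begin{equation}\label{diss}
\int_0^t\beta_i\,\phi_i(\alpha_i)^{\nu-1}\,ds\le\frac1{\kappa_i}\int_0^{\alpha_i(0)}\phi_i(\alpha)^{\nu-1}\,d\alpha,
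\end{equation}
and the right side does not depend on $t$. By Jensen's inequality, $\int_0^t\ob_j(s-\tau_{j\to i})^\nu ds\le\sigma+\int_0^t\beta_j^\nu\,ds$.

(a) Take $\nu=8\Delta^3$. We claim that for all real $y,p$,
\begin{equation}\label{moment}
y^\nu\le2^\nu\nu^{-1/3}\big[(y-p)^\nu+\nu\,y\,p^{\nu-1}\big].
\end{equation}
This is clear for $p=0$, so by homogeneity let $p=1$. For $y\le0$ the bracket is at least $y^\nu$ by the binomial theorem. For $0\le y\le2$ use $y^\nu\le2^{\nu-1}y$. For $y=1+x\ge2$ it suffices to show that $((1+x)/2)^\nu\le\nu^{-1/3}(x^\nu+\nu)$. If $x\le4$, concavity gives $(1+x)/2\le x^{2/3}$, and $(x^\nu)^{2/3}\nu^{1/3}\le x^\nu+\nu$. If $x\ge4$, then $(1+x)/2\le5x/8$, and $(5/8)^\nu\le\nu^{-1/3}$.

Apply (\ref{moment}) with $y=\beta_i$ and $p=\phi_i(\alpha_i)$, and integrate using (\ref{diss}). The maximum in (\ref{split}) may be restricted to $\Delta$ indices. So $I(t)=\max_i\int_0^t\beta_i^\nu\,ds$ satisfies
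\[
I(t)\le\Delta\,\nu^{-1/3}(2\Gamma)^\nu I(t)+\text{const}\le\tfrac12e^{2/3}I(t)+\text{const}.
\]
Since $e^{2/3}<2$, we conclude that $\beta\in L^\nu$, and hence $\ob\to0$.

(b) We have $\beta_i^2\le d_i^2+2\beta_i\phi_i(\alpha_i)$. By (\ref{diss}) with $\nu=2$, the vector $\mathbf b$ of $L^2[0,t]$ norms of the $\beta_i$ satisfies $\mathbf b\le D^*\mathbf b+\text{const}$. The matrix $\sum_{l\ge0}(D^*)^l$ is finite and nonnegative, so $\mathbf b$ is bounded in $t$. Again $\ob\to0$.

(c) Let $\mu=\limsup\|\ob\|$ and $\zeta>\Gamma\mu$. By Lemma \ref{lem:track}, $|d_i|$ and $|\phi_i(\alpha_i)|$ are eventually at most $\zeta$. Fix a large $t$, and for $s\in[t-w,t]$ put
\[
z(s)=\int_{t-w}^s\beta_i=\big(\alpha_i(t-w)-\alpha_i(s)\big)/\kappa_i.
\]
Then $z'\le2\zeta-\delta_0z$ whenever $z\ge0$, and the same holds for $-z$. Hence $w|\ob_i(t)|=|z(t)|\le2\zeta(1-e^{-w\delta_0})/\delta_0$. Letting $\zeta$ decrease to $\Gamma\mu$ forces $\mu=0$.
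\end{proof}

\subsection{Broadcasting one number}

Suppose that the ledger publishes the largest recent error,
\[
\mu(t)=\max_j\ \max_{t-\tau_{\max}\le s\le t}|\ob_j(s)|.
\]
An activity can then ignore any error that imitation alone might explain. Fix $\rho\in(0,1)$ and replace (\ref{C}) by
\begin{equation}\label{cast}
C_i'(t)=g_i\Big(-\operatorname{sgn}(\beta_i(t))\,\big(|\beta_i(t)|-\rho\,\mu(t)\big)_+\Big).
\end{equation}

\begin{theorem}\label{thm:cast}
If $\Gamma\le\rho<1$, the rule (\ref{cast}) gives global convergence for all pricing laws, windows and lags.
\end{theorem}

\begin{proof}
Price $i$ moves only when $|\beta_i|>\rho\mu\ge|d_i|$. By (\ref{split}), $\alpha_i$ then has the sign of $\beta_i$. So $|\alpha_i|$ is nonincreasing, and $C(t)$ has a limit $C^\infty$. Let $Q^\infty$ be the fixed point of the contraction $f(\cdot,C^\infty)$. From (\ref{Q}) we get $\limsup\|Q-Q^\infty\|\le\Gamma\limsup\|Q-Q^\infty\|$. Thus $Q(t)\to Q^\infty$ and $\mu(t)\to\|Q^\infty-Q^*\|$. If this norm were positive, then at an index attaining it $C_i'$ would tend to a nonzero limit, which is impossible. Hence $Q^\infty=Q^*$, and $C^\infty=C^*$ by strict monotonicity in the price.
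\end{proof}

\subsection{Example: single junction}

Finally we show that the value $1$ cannot be passed. A single junction suffices, so sharing information is of no help.

\begin{prop}\label{prop:one}
Fix $\gamma>1$, $w>0$, $\kappa>0$ and a target. There is a response with $n=1$, zero lag and $\Gamma=\gamma$ whose static solution is Lyapunov unstable under every rule for which $C$ is absolutely continuous and $|C'(t)|\le\kappa\sup_{s\le t}|\beta(s)|$.
\end{prop}

\begin{proof}
Since $\gamma>1$, we can choose $z>0$ and then $E>0$ such that $\gamma(1-e^{-wz})/w-E\kappa>z$. Let the response be $\beta=\psi(\gamma\ob+E\alpha)$. Here $\psi$ is smooth, satisfies $0<\psi'\le1$, equals the identity near $0$, and has range small enough that $Q\in[0,1]$. Start with $\beta(t)=\zeta e^{zt}$ for $t<0$, where $\zeta>0$ is small, and choose $\alpha(0)=O(\zeta)$ so that $\beta$ is continuous at $0$. In the linear range of $\psi$, almost everywhere,
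\[
\beta'(t)\ge\frac{\gamma}{w}\big(\beta(t)-\beta(t-w)\big)-E\kappa\sup_{s\le t}|\beta(s)|.
\]
If $e^{-zs}\beta(s)$ is nondecreasing up to time $t$, the right side is strictly greater than $z\beta(t)$. Both quantities are continuous in $t$, so the monotonicity persists. Thus $\beta(t)\ge\zeta e^{zt}$ until the solution leaves the linear range, however small $\zeta$ is.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

We have shown that, over all network sizes and with no lower bound on price sensitivity, the social influence that decentralised deposit pricing can be guaranteed to withstand has threshold exactly $1/2$. Neither the choice of laws nor bounded corrections to the price can raise it. Publishing a single number on the ledger raises it to $1$.

Several questions remain. At $\Gamma=1/2$ itself we have proved convergence only for linear laws. The network in Theorem \ref{thm:main} is very large, and the least possible size lies between a polynomial and a quasi-polynomial in $1/(\gamma-\frac12)$. It would be interesting to close this gap, and to find the thresholds for small networks. Finally, our example does not cover decentralised controllers with unbounded adaptive gains, and we do not know whether these can replace the broadcast.

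\begin{thebibliography}{99}

\bibitem{FKS} Ferraro, P., King, C. and Shorten, R., ``Distributed ledger technology for smart cities, the sharing economy, and social compliance'', \emph{IEEE Access}, Vol. 6, 2018; arXiv:1807.00649.

\bibitem{FZKS} Ferraro, P., Zhao, L., King, C. and Shorten, R., ``Personalised feedback control, social contracts, and compliance strategies for ensembles'', arXiv:2103.07261, 2021.

\bibitem{DL} Desoer, C. A. and Lin, C.-A., ``Tracking and disturbance rejection of MIMO nonlinear systems with PI controller'', \emph{IEEE Transactions on Automatic Control}, Vol. 30, 1985.

\bibitem{SP} Simpson-Porco, J. W., ``Analysis and synthesis of low-gain integral controllers for nonlinear systems'', \emph{IEEE Transactions on Automatic Control}, Vol. 66, 2021; arXiv:2003.01348.

\bibitem{SBL} Su, S. W., Bao, J. and Lee, P. L., ``Analysis of decentralized integral controllability for nonlinear systems'', \emph{Computers and Chemical Engineering}, Vol. 28, pp. 1781--1787, 2004.

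\bibitem{CSP} Casasanta, J.-P. and Simpson-Porco, J. W., ``A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems'', arXiv:2603.13608, 2026.

\bibitem{DO} Dahleh, M. A. and Ohta, Y., ``A necessary and sufficient condition for robust BIBO stability'', \emph{Systems and Control Letters}, Vol. 11, 1988.

\bibitem{KP} Khammash, M. and Pearson, J. B., ``Performance robustness of discrete-time systems with structured uncertainty'', \emph{IEEE Transactions on Automatic Control}, Vol. 36, 1991.

\bibitem{Scarf} Scarf, H., ``Some examples of global instability of the competitive equilibrium'', \emph{International Economic Review}, Vol. 1, 1960.

\bibitem{Cima} Cima, A., van den Essen, A., Gasull, A., Hubbers, E. and Ma\~nosas, F., ``A polynomial counterexample to the Markus--Yamabe conjecture'', \emph{Advances in Mathematics}, Vol. 131, 1997.

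\bibitem{Sabau} Sab\u{a}u, \c{S}., ``A counterexample to a conjecture on the global exponential stability of linear-threshold networks'', arXiv:2612.10134, 2026.

\bibitem{GP} Glass, L. and Pasternack, J. S., ``Stable oscillations in mathematical models of biological control systems'', \emph{Journal of Mathematical Biology}, Vol. 6, 1978.

\bibitem{McShane} McShane, E. J., ``Extension of range of functions'', \emph{Bulletin of the American Mathematical Society}, Vol. 40, 1934.

\bibitem{Hajnal} Hajnal, J., ``Weak ergodicity in non-homogeneous Markov chains'', \emph{Proceedings of the Cambridge Philosophical Society}, Vol. 54, 1958.

\bibitem{CL} Chen, J. and Latchman, H. A., ``Frequency sweeping tests for stability independent of delay'', \emph{IEEE Transactions on Automatic Control}, Vol. 40, 1995.

\bibitem{Mori} M\'ori, T. F., ``Sharp inequalities between centered moments'', \emph{Journal of Inequalities in Pure and Applied Mathematics}, Vol. 10, 2009.

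\end{thebibliography}
\end{document}
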